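# An Exponential Depth Hierarchy for Stable Neural Networks on Lipschitz Invariant Functions with Gaussian Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can one more layer save exponentially many neurons on a well-behaved task? The published hierarchy for all adjacent depths needs a data distribution of exponential scale, and circuit-complexity barriers obstruct its extension to natural distributions. We prove such a hierarchy under the standard Gaussian measure on $\mathbb R^D$ for *stable* networks, whose neurons below the last hidden layer have smooth activations and Lipschitz pre-activations. For every $L\ge2$ and small $\varepsilon>0$, we construct a bounded invariant function that is $D^\varepsilon$-Lipschitz outside a negligible set. It is approximated in polynomial size with $L+1$ hidden layers and $D^\varepsilon$-Lipschitz pre-activations. With $L$ hidden layers, even $D^{1/2-\varepsilon}$-Lipschitz pre-activations and width and weights $2^{D^{\Omega(1)}}$ do asymptotically no better than the zero function. One ingredient is an exponentially small correlation bound between a checkerboard and arbitrary functions of a few polynomials. We also show that removing smoothness or stability would separate $\mathsf{ACC}^0$ from $\mathsf{TC}^0$.

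## 1. Introduction

Many learning tasks ask for a quantity that does not change when signals are shifted or reordered. Networks with one hidden layer already approximate every continuous function of this kind on compact sets. The real question, raised for invariant functions by Zhang, Wu, and Zhang [1], is which architectures do so at a reasonable size, and in particular how many layers they need.

For Lipschitz targets and natural distributions, exponential separations between one and two hidden layers are well established [2–5]. Beyond that point the picture changes. Vardi and Shamir [6] showed that separations at larger constant depths would resolve open problems on threshold circuits. Safran [7] recently separated all adjacent depths, using a distribution of exponential radius or, after rescaling, a target with an exponential Lipschitz constant. He asked whether these parameters can be made polynomial, and noted that doing so must either overcome the barrier or relax another assumption.

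We make them polynomial by restricting the sensitivity of individual neurons. The restriction is generous relative to the task: the shallower network may use neurons whose Lipschitz constants exceed that of the target by any prescribed polynomial. Our contributions are the following.

- For every $L\ge2$, we construct a translation- and permutation-invariant function that stable networks with $L+1$ hidden layers approximate in polynomial size under Gaussian inputs (Theorem 1).
- We prove that a checkerboard has exponentially small correlation with arbitrary functions of a few polynomials, with no bound on any weight (Theorem 2).
- Our main result is that stable networks with $L$ hidden layers need width or weights $2^{D^{\Omega(1)}}$ for any nontrivial approximation of our function (Theorem 3). This covers tanh, logistic, softplus, SiLU, and GELU activations, and skip connections. The last hidden layer need not be smooth or stable.
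- We show that neither smoothness nor stability can be dropped, at any $L\ge2$, without proving $\mathsf{ACC}^0\ne\mathsf{TC}^0$ (Proposition 1).

Section 2 fixes notation and reviews earlier work. Section 3 constructs the target and approximates it. Section 4 proves the lower bounds, Section 5 gives consequences and the barrier, and Section 6 concludes. The lemmas are proved in the appendix.

## 2. Preliminaries

### 2.1 Notations and Terminologies

Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean norm of real or complex vectors, $\gamma$ for the standard Gaussian measure on $\mathbb R^D$, and $\|\cdot\|_\gamma$ for the norm of $L^2(\gamma)$.

Each neuron of a network applies an activation to its *pre-activation*, an affine function of the input and of the neurons in earlier layers. The output is an affine function of the input and of all neurons. The *width* is the size of the largest hidden layer. Bounds on *weights* concern absolute values of coefficients, and biases are unrestricted. The networks that we construct have no skip connections.

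**Definition 1.** A non-affine function $\psi:\mathbb R\to\mathbb R$ is *admissible* if it extends holomorphically, with bounded derivative, to a strip $|\operatorname{Im}z|<\eta$, and $\psi''$ decays exponentially on $\mathbb R$.

The five activations named above are admissible.

**Definition 2.** A network is *$K$-stable* on $\Omega\subset\mathbb R^D$ if every neuron outside the last hidden layer uses $\psi$ and has a pre-activation that is $K$-Lipschitz on $\Omega$ as a function of the input. The last hidden layer may use any fixed Lipschitz activation, such as $\psi$ or ReLU.

We fix the activations, an integer $L\ge2$, and $\varepsilon\in(0,1/4)$, and put $H=L-1$. Asymptotic notation refers to $n\to\infty$, with constants depending on these choices. Except in Theorem 2 and its lemmas, $n$ is sufficiently large.

### 2.2 Approximation and Complexity of Deep Neural Networks

Eldan and Shamir [2] and Daniely [3] separated one hidden layer from two by rotation-invariant functions. Later work obtained constant Lipschitz and accuracy parameters [4] and treated radial functions under Gaussian inputs [5]. Telgarsky [8] separated widely different depths by functions with exponentially many oscillations. Ren, Wang, and Lee [9] separate constant from logarithmic depth, approximating suitably regular constant-depth networks by low-degree polynomials. Safran's hierarchy [7] allows all ReLU networks but needs an exponential scale, so it is incomparable with ours. To our knowledge, no exponential hierarchy of adjacent depths has been published for Lipschitz targets under a natural distribution.

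Our proofs draw on several earlier ideas.

- The target is a continuous form of pointer chasing [10].
- The discovery of one hidden direction per round resembles Nemirovski's lower bound for parallel optimization [11].
- Lemma 1 is Rudin's classical moment estimate [12].
- Theorem 2 is an $L^2$-robust form of the method of shifted partial derivatives [13, 14].

For correlation bounds, repeated Cauchy–Schwarz [15] stops at logarithmic degree. Chattopadhyay et al. [16] recently passed that limit for Boolean-valued polynomials on the Boolean cube. Theorem 2 concerns continuous inputs and arbitrary functions of real polynomials, and does not use their result.

## 3. Approximation to Invariant Functions

### 3.1 Invariant Functions

**Definition 3.** A function $f$ on $\mathbb R^D$ is *invariant* to a group of transformations if $f\circ\tau=f$ for every element $\tau$ of the group.

Our target reads a list of band-limited signals and evaluates each group of signals at a point supplied by the previous group. Set
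$$
r_\ell=n^{3(H-\ell)+1}\ \ (0\le\ell\le H),\qquad r=r_0,\qquad p_\ell=n^2r_\ell,\qquad \omega=r^3,\qquad d=\lceil r^{5L/\varepsilon}\rceil .
$$
Thus $r_H=n$, $r\ge n^4$, and $r_{\ell-1}=np_\ell$.

For $\ell\in[H]$, choose a set $A_\ell\subset\{0,1\}^{r_{\ell-1}}$ of $d$ vectors, any $2p_\ell$ of which are linearly independent modulo 2. A greedy choice succeeds because $(d+1)^{2p_\ell}<2^{r_{\ell-1}}$. Define the unit vector
$$
u_\ell(\theta)=d^{-1/2}\big(\cos\langle a,\theta\rangle,\ \sin\langle a,\theta\rangle\big)_{a\in A_\ell}\in\mathbb R^{2d}.
$$
A vector $x\in\mathbb R^{2d}$ lists the Fourier coefficients of the signal $\theta\mapsto\langle x,u_\ell(\theta)\rangle$.

The input $X$ consists of $x_0\in\mathbb R^r$ and of signals $x_{\ell,j}\in\mathbb R^{2d}$ for $\ell\in[H]$ and $j\in[r_\ell]$. Its dimension satisfies $d\le D\le rd$. Hence $D=n^{\Theta(1)}$ and
$$
r^{5L}\le D^\varepsilon,\qquad D^{1/2-\varepsilon}\le \sqrt d/r^2. \tag{1}
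$$
Define $t_\ell=t_\ell(X)\in\mathbb R^{r_\ell}$ by
$$
t_0=x_0,\qquad t_{\ell,j}=\langle x_{\ell,j},\,u_\ell(\omega t_{\ell-1})\rangle .
$$
Let $h$ be the Fejér mean of order $n^4$ of the square wave $\operatorname{sgn}\cos$. The target $f$ and its sign-valued companion $\Phi$ are
$$
f(X)=\cos\Big(\frac\pi2\sum_{j=1}^n\big(1-h(\omega t_{H,j})\big)\Big),\qquad \Phi(X)=\prod_{j=1}^n\operatorname{sgn}\cos(\omega t_{H,j}).
$$

**Example 1: Permutation.** The function $f$ is invariant to reordering the signals $x_{H,1},\dots,x_{H,n}$.

**Example 2: Translation.** It is also invariant to adding a vector $c$ to $x_0$ while translating every signal $x_{1,j}$ by $\omega c$. The latter operation rotates each pair of Fourier coefficients.

Stability will always refer to the convex set
$$
\Omega=\Big\{X:\ \|X\|_\infty\le r,\ \ \sup_\theta|\langle x_{\ell,j},u_\ell(\theta)\rangle|\le r\ \text{ for all }\ell,j\Big\}.
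$$

**Lemma 1.** Let $\theta$ be uniform modulo $2\pi$, let $p=p_\ell$, and let $y\in\mathbb R^{2d}$. Then
$$\big(\mathbb E\langle y,u_\ell(\theta)\rangle^{2p}\big)^{1/2p}\le\sqrt{p/d}\,\|y\|.$$

Lemma 1 says that a fixed vector is almost orthogonal to $u_\ell(\theta)$ for all but exponentially few $\theta$.

**Lemma 2.** We have $\gamma(\tfrac12\Omega)\ge1-e^{-r}$ and $\|f-\Phi\|_\gamma=O(1/n)$. On $\Omega$, we have $\|\nabla t_{\ell,j}\|\le(2r^5)^\ell$, and $f$ is $D^\varepsilon$-Lipschitz.

Composing $f$ with the projection onto $\Omega$ gives a globally $D^\varepsilon$-Lipschitz function at exponentially small $L^2(\gamma)$ distance. Both of our bounds therefore also hold for a globally Lipschitz target.

### 3.2 Approximation with $L+1$ Hidden Layers

**Theorem 1.** There is a network $N$ with $L+1$ hidden layers, activation $\psi$, and width and weights polynomial in $D$, such that $\|N-f\|_\gamma\le1/D$. All of its pre-activations are $D^\varepsilon$-Lipschitz on $\Omega$.

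The construction spends one layer on each group of signals and two on the final formula. We first use sine neurons and then replace them through the following lemma.

**Lemma 3.** There is $\xi=\xi(\psi)>0$ with the following property. For all $R\ge1$ and $0<\delta<1$, some sum $\sum_ic_i\psi(s/\xi+b_i)$ is within $\delta$ of $\sin s$ in $C^1[-R,R]$. The number of terms and the parameters are bounded by a polynomial in $R/\delta$.

*Proof of Theorem 1.* As $\delta\to0$, the function $\sin(\delta x)/\delta$ tends to $x$ in $C^1[-2r,2r]$ at rate $O(\delta^2r^3)$. One sine neuron therefore carries an input coordinate through a layer. Moreover,
$$
\frac{\sin(\alpha+\delta x')-\sin(\alpha-\delta x')+\cos(\alpha-\delta x'')-\cos(\alpha+\delta x'')}{2\delta}
=\frac{\sin\delta x'}{\delta}\cos\alpha+\frac{\sin\delta x''}{\delta}\sin\alpha .
$$
Take $\alpha=\omega\langle a,t_{\ell-1}\rangle$, let $(x',x'')$ be the corresponding coefficients of $x_{\ell,j}$, and sum over $a\in A_\ell$. This approximates $t_{\ell,j}$ by a linear combination of neurons in layer $\ell$. Layer $H+1$ computes the trigonometric terms of $h(\omega t_{H,j})$, and layer $H+2=L+1$ computes the outer cosine.

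The depth is constant and all parameters are polynomial in $n$. The chain rule thus amplifies $C^1$ errors on $\Omega$ by polynomial factors only. First choose $\delta$ to be a small enough inverse polynomial. Then replace every sine by Lemma 3, with a large enough polynomial range and a small enough inverse-polynomial error. The result is within $D^{-2}$ of $f$ on $\Omega$.

Up to a $C^1$ error of at most 1, each new pre-activation is an old one divided by $\xi$, plus a constant. By Lemma 2 and $|h'|\le n^4$, its gradient has norm $O(n^5\omega(2r^5)^H)\le r^{5L}\le D^\varepsilon$. Finally, $|N(X)|\le\operatorname{poly}(n)(1+\|X\|)$ everywhere, so the complement of $\Omega$ contributes an exponentially small error. ∎

## 4. Complexity

We first treat one arbitrary hidden layer on top of polynomial features, and then reduce deep stable networks to that case.

### 4.1 Neural Networks with Polynomial Features

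Let $\mathcal N(m,s,k)$ be the class of functions on $[-1,1]^n$ of the form
$$
N(y)=\sum_{i=1}^m\sigma_i\big(P_{i,1}(y),\dots,P_{i,s}(y)\big),
$$
where the $\sigma_i$ are arbitrary continuous real functions and the $P_{i,j}$ are real polynomials of total degree at most $k$.

**Theorem 2.** There are absolute constants $C_0$ and $c_0\in(0,1)$ such that the following holds for all $n,m,s,k\ge1$. Let $\lambda\ge C_0k$ and $\chi(y)=\prod_{i=1}^n\operatorname{sgn}\cos(\lambda y_i+\varphi_i)$, with arbitrary phases $\varphi_i$. For $y$ uniform on $[-1,1]^n$, every $N\in\mathcal N(m,s,k)$ satisfies
$$
|\mathbb E\,\chi N|\le\sqrt{m\tbinom{n+s}{s}}\;e^{-c_0n}\,(\mathbb E N^2)^{1/2}.
$$
Consequently, $\mathbb E(\chi-N)^2\ge1-m\binom{n+s}{s}e^{-2c_0n}$.

Theorem 2 allows the degree to be proportional to the frequency. The idea is that all $2^n$ mixed derivatives of $\sigma(P)$ lie in the span of polynomial multiples of a few functions. After multiplication by a large space of slowly varying functions, they span little more than that space does. We encode this in a matrix of small rank whose trace measures the correlation.

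In this subsection, inner products and $\|\cdot\|_2$ refer to Lebesgue measure, and $\delta=10^{-3}$. Fix a smooth function $v$, compactly supported in $(-1,1)$, with $0\le v\le\pi^{-1/2}$ and $\int v\ge1.125$. This is possible because $2/\sqrt\pi>1.128$. Put $Q=\lceil18k/\delta^2\rceil$, and let $T_q$ be the Chebyshev polynomials. For $|q|<Q$ and $\alpha,\beta\in\{0,1\}$, define
$$
e^i_0(y)=\cos(\lambda y+\varphi_i),\qquad e^i_1(y)=-\sin(\lambda y+\varphi_i),\qquad
\zeta^i_{q,\alpha,\beta}=\Big(-\frac1\lambda\frac{\mathrm d}{\mathrm dy}\Big)^{\alpha}\big(T_{|q|}\,e^i_\beta\,v\big).
$$
Let $M$ be the square matrix indexed by $\{0,\dots,Q-1\}^n\times\{0,1\}^n$ with entries
$$
M_{(j,\alpha),(l,\beta)}=\int N(y)\prod_{i=1}^n\zeta^i_{j_i-l_i,\alpha_i,\beta_i}(y_i)\,\mathrm dy .
$$

**Lemma 4.** If $C_0$ is large enough, then the Frobenius norm satisfies $\|M\|_F^2\le(1+\delta)^nQ^n\|N\|_2^2$.

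**Lemma 5.** If the $\sigma_i$ are smooth, then $\operatorname{rank}M\le m\binom{n+s}{s}(1+\delta)^nQ^n$.

*Proof of Theorem 2.* By uniform approximation we may assume that the $\sigma_i$ are smooth. Put $S=\sqrt{m\binom{n+s}{s}}$ and
$$
\tau_i=\zeta^i_{0,0,0}+\zeta^i_{0,1,1}=2ve_0^i-v'e_1^i/\lambda .
$$
Then $\operatorname{tr}M=Q^n\langle N,\bigotimes_i\tau_i\rangle$. Since $|\operatorname{tr}M|\le\sqrt{\operatorname{rank}M}\,\|M\|_F$, Lemmas 4 and 5 give
$$
\big|\langle N,\textstyle\bigotimes_i\tau_i\rangle\big|\le S(1+\delta)^n\|N\|_2. \tag{2}
$$

Let $\chi_i=2^{-1/2}\operatorname{sgn}e_0^i$, a unit vector in $L^2[-1,1]$. As $\lambda\to\infty$, uniformly in the phase,
$$
\langle\chi_i,\tau_i\rangle\to\frac{2\sqrt2}{\pi}\int v>1.012,\qquad \|\tau_i\|_2^2\to2\int v^2\le\frac4\pi .
$$
For large $C_0$ we thus have $\langle\chi_i,\tau_i\rangle\ge1.01$ and $\|\tau_i\|_2^2\le2$. Write $\chi_i=\mu\tau_i+\tilde\chi_i$ with $\mu=0.004$. Then $\|\tilde\chi_i\|_2\le1-1.01\mu+\mu^2$.

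Expand $\bigotimes_i\chi_i$ according to the set $I$ of coordinates that receive $\mu\tau_i$. Fixing the other coordinates keeps $N$ in $\mathcal N(m,s,k)$. Apply (2) in the coordinates of $I$ and Cauchy–Schwarz in the rest. Summing over $I$ yields
$$
\big|\langle N,\textstyle\bigotimes_i\chi_i\rangle\big|\le S\big(\mu(1+\delta)+1-1.01\mu+\mu^2\big)^n\|N\|_2=S(1-2\cdot10^{-5})^n\|N\|_2 .
$$
Normalizing the measure gives the first claim with $c_0=2\cdot10^{-5}$. The second follows from $1-2bx+x^2\ge1-b^2$. ∎

### 4.2 Stable Deep Neural Networks

**Theorem 3.** Every $D^{1/2-\varepsilon}$-stable network $N$ with $L$ hidden layers, width at most $2^{c_0n}$, and weights at most $2^n$ satisfies
$$
\|N-f\|_\gamma\ge1-O(1/n).
$$

Since $n=D^{\Theta(1)}$, Theorems 1 and 3 separate $L$ from $L+1$ hidden layers by a gap of $2^{D^{\Omega(1)}}$. The error bound is asymptotically optimal, because the zero function has error at most 1.

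The proof follows the directions in which the network is sensitive. The signal $x_{\ell,j}$ affects $f$ only through its component along $u_\ell(\omega t_{\ell-1})$, a direction that spins rapidly as $t_{\ell-1}$ changes. Suppose that the first $\ell-1$ layers vary slowly with $t_{\ell-1}$. Then the gradient of a pre-activation in layer $\ell$ cannot follow this direction, so the first $\ell$ layers vary slowly with $t_\ell$. After $H$ steps, the last hidden layer locally sees only polynomials in $t_H$, and Theorem 2 applies.

Fix a network as in Theorem 3. By (1), it is $K$-stable with $K=\sqrt d/r^2$. The chain rule gives a number $B=2^{O(n)}$, with $B\ge K$, that bounds the gradient and Hessian norms of every affine combination of inputs and neurons of layers $1,\dots,H$ with weights at most $2^n$. The gradient bound persists at complex inputs as long as the pre-activations of the layers involved stay in the strip of Definition 1.

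For $\ell\ge1$ and $z\in\mathbb C^{r_\ell}$, let $X_\ell[z]$ be obtained from $X$ by adding $z_ju_\ell(\omega t_{\ell-1}(X))$ to each $x_{\ell,j}$. For $\ell=0$, add $z$ to $x_0$. For real $z$, this adds $z$ to $t_\ell$ and leaves $t_0,\dots,t_{\ell-1}$ unchanged. We call $\{X_\ell[z]:z\in\mathbb R^{r_\ell}\}$ the *$\ell$-fiber* of $X$. Its direction depends only on earlier blocks of the input. Hence, **conditionally on the $\ell$-fiber, $t_\ell$ is a standard Gaussian vector.**

**Definition 4.** A point $X$ is *$\ell$-flat* if $X\in\frac12\Omega$ and every pre-activation $g$ in layers $1,\dots,\ell$ satisfies
$$
|g(X_\ell[z])-g(X)|\le1/n\qquad\text{for all real }z\text{ with }\|z\|\le1 .
$$

**Lemma 6.** Let $0\le\ell\le H$ and let $X$ be $\ell$-flat. Let $g$ be an affine combination of inputs and neurons of layers $1,\dots,\ell$ with weights at most $2^n$. Then $g(X_\ell[z])-g(X)$ and $(\nabla g)(X_\ell[z])$ are holomorphic and bounded by $B$ for complex $\|z\|\le n^{-2\ell}$. If $g$ is $K$-Lipschitz on $\Omega$, then $\|(\nabla g)(X_\ell[z])\|\le2K$ for complex $\|z\|\le n^{-2\ell-2}$.

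Put $\rho=n^{-2H}$.

**Lemma 7.** Let $\ell\in[H]$. Let $G$ be a holomorphic map from the ball $\|z\|\le\rho$ of $\mathbb C^{r_{\ell-1}}$ to $\mathbb C^{2d}$, real at real points, with $\|G\|\le2K$. Let $z$ be uniform on an axis-parallel cube of side $2\pi/\omega$ that contains $0$. Then, for every real $\theta_0$,
$$
\Pr\Big[\,|\langle G(z),u_\ell(\theta_0+\omega z)\rangle|>8K\sqrt{p_\ell/d}\,\Big]\le4^{-p_\ell}.
$$

**Lemma 8.** For each $\ell\in[H]$, a Gaussian input is $\ell$-flat with probability at least $1-e^{-p_\ell/3}$.

Lemmas 6 and 7 supply the induction step described above, and Lemma 8 is its conclusion.

*Proof of Theorem 3.* Write $N=g_0+\sum_{i=1}^mc_i\sigma(g_i)$, where $m\le2^{c_0n}$ and the $g_i$ are affine in the inputs and the first $H$ layers.

Condition on the $H$-fiber and use $t_H\in\mathbb R^n$ as its coordinate. Partition the fiber into axis-parallel cubes of half-side $\kappa=\rho/(4\sqrt n)$, and hence of diameter $\rho/2$. Call a cube *good* if it contains an $H$-flat point $X^*$ with $\|t_H(X^*)\|\le2\sqrt n$. By Lemma 8 and Gaussian concentration, the input lies in a good cube with probability $1-e^{-\Omega(n)}$.

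On a good cube, replace each $g_i$ by its Taylor polynomial of degree $k=n^2$ at $X^*$. Lemma 6 and Cauchy's estimate on complex lines bound the error by $B2^{-k}$. Thus $N$ is uniformly within $2^{O(n)-n^2}$ of a function that belongs to $\mathcal N(m+1,1,k)$ once the cube is rescaled to $[-1,1]^n$.

The same rescaling turns $\Phi$ into a checkerboard of frequency $\omega\kappa\ge C_0k$. By Theorem 2, the uniform average of $(\Phi-N)^2$ over the cube is at least $1-e^{-\Omega(n)}$. The Gaussian density on a good cube is constant up to a factor $1+O(\rho\sqrt n)=1+O(1/n)$. Averaging over cubes and fibers gives $\|\Phi-N\|_\gamma^2\ge1-O(1/n)$. Lemma 2 transfers the bound to $f$. ∎

## 5. Applications

**Norm-controlled networks.** Stability can be checked from the weights. In a network without skip connections, a pre-activation in layer $\ell$ has Lipschitz constant $O(\|W_1\|\cdots\|W_\ell\|)$, where $\|W_i\|$ is the spectral norm of the $i$-th weight matrix. Theorem 3 therefore applies whenever these products are $o(D^{1/2-\varepsilon})$ for all $\ell<L$. With two hidden layers, stability only asks that each first-layer weight vector have length at most $D^{1/2-\varepsilon}$.

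**Complex-valued networks and polynomial invariants.** With equal phases, the checkerboard of Theorem 2 is permutation-invariant. A complex-valued neuron, as in [1], is a function of two real linear forms. One hidden layer of such neurons with a continuous activation thus needs width $2^{\Omega(n)}$ to approximate it, whatever the weights. The same holds for a shallow network fed with any number of invariant polynomials of degree at most $\lambda/C_0$, which is the architecture of Yarotsky [17].

**The role of the two hypotheses.** The barrier of [6] starts at three hidden layers. For exponential gaps, there is already one at two.

**Proposition 1.** Suppose that $\mathsf{ACC}^0=\mathsf{TC}^0$ (non-uniformly). Then, for every $L$ and $\varepsilon$, the function $f$ is approximated within $1/D$ in $L^2(\gamma)$ by a network with two hidden layers and with width and weights $2^{(\log D)^{O(1)}}$. The second layer uses ReLU, and the first may use either ReLU or $\psi$.

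With $\psi$ in the first layer, this network meets every hypothesis of Theorem 3 except stability. With ReLU, rescaling makes the first-layer pre-activations 1-Lipschitz, so it meets every hypothesis except smoothness. Removing either one would therefore prove $\mathsf{ACC}^0\ne\mathsf{TC}^0$.

## 6. Conclusions, Discussions, and Prospects

We have shown that, among stable networks, each additional layer can reduce the cost of approximating a Lipschitz invariant function under Gaussian inputs from $2^{D^{\Omega(1)}}$ to polynomial. The shallower network is allowed far more sensitive neurons than the deeper one uses. It fails because each layer locates only one new direction in which sensitivity is needed.

The result does not cover unrestricted networks, or networks with ReLU in the inner layers. Proposition 1 explains why an exponential bound for them would need new circuit lower bounds. A merely superpolynomial bound for two ReLU hidden layers is not subject to that obstruction and remains open. It would also be interesting to determine whether the exponent $1/2$ in the stability condition can be increased.

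## Appendix

### A. Full Proofs of Lemmas 1–3

**A.1. Proof of Lemma 1.** Write $\langle y,u_\ell(\theta)\rangle=d^{-1/2}\operatorname{Re}Y(\theta)$, where $Y=\sum_ay_ae^{\mathrm i\langle a,\theta\rangle}$ and $\sum_a|y_a|^2=\|y\|^2$. A nontrivial integer relation among at most $2p$ elements of $A_\ell$, divided by the greatest common divisor of its coefficients, would give a nontrivial relation modulo 2. Hence distinct multisets of $p$ elements have distinct sums. Parseval's identity for $Y^p$ gives
$$
\mathbb E|Y|^{2p}=\sum_{|\nu|=p}\binom p\nu^2\prod_a|y_a|^{2\nu_a}\le p!\,\|y\|^{2p}\le p^p\|y\|^{2p}.\qquad∎
$$

**A.2. Proof of Lemma 2.** All coordinates of $X$ are at most $r/2$ in absolute value, except with probability $2De^{-r^2/8}$. When they are, each signal is $\operatorname{poly}(n)$-Lipschitz in $\theta$. Its supremum is then determined within 1 by a fixed grid of $e^{O(r\log n)}$ points. Each signal value is standard Gaussian, so
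$$
1-\gamma(\tfrac12\Omega)\le2De^{-r^2/8}+e^{O(r\log n)-(r/2-1)^2/2}\le e^{-r}.
$$

Almost everywhere, $\Phi$ is given by the formula for $f$ with $h$ replaced by $\operatorname{sgn}\cos$. The $q$-th Fourier coefficient of the square wave is $O(1/|q|)$, so its $L^2$ distance from $h$ on the circle is $O(n^{-2})$. Each $t_{H,j}$ is standard Gaussian, so $\omega t_{H,j}$ modulo $2\pi$ has density $O(1)$. Summing over $j$ gives $\|f-\Phi\|_\gamma=O(1/n)$.

A signal has degree at most one in each $\theta_i$. By Bernstein's inequality, its partial derivatives are at most $r$ on $\Omega$. Therefore
$$
\|\nabla t_{\ell,j}\|\le1+r^2\omega\max_i\|\nabla t_{\ell-1,i}\|,
$$
which gives the bound $(2r^5)^\ell$. Since $|h|\le1$, we have $|h'|\le n^4$. Thus $\|\nabla f\|\le2n^5\omega(2r^5)^H\le r^{5L}$ on the convex set $\Omega$, and (1) applies. ∎

**A.3. Proof of Lemma 3.** Let $\phi(s)=\psi(s+1)-2\psi(s)+\psi(s-1)$, the convolution of $\psi''$ with a tent function. Then $\phi$, $\phi'$, and $\phi''$ decay exponentially. Since $\psi''\not\equiv0$, there is $\xi>0$ with $\hat\phi(\xi)=\int\phi(b)e^{-\mathrm i\xi b}\,\mathrm db\ne0$. A change of variables gives
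$$
\sin s=\int\phi(s/\xi-b)\,\operatorname{Im}\big(e^{\mathrm i\xi b}/\hat\phi(\xi)\big)\,\mathrm db .
$$
Truncate the integral to $|b|\le R/\xi+O(\log(2/\delta))$. The integrand and its $s$-derivative are uniformly Lipschitz in $b$. A Riemann sum with polynomially many terms therefore has $C^1$ error at most $\delta$. ∎

### B. Full Proofs of Lemmas 4 and 5

**B.1. Proof of Lemma 4.** Consider one coordinate and drop the index $i$. Let $w(y)=1/(\pi\sqrt{1-y^2})$, so that $v^2\le w$. Given a real unit vector $(c_{q,\alpha,\beta})$, put $P_{\alpha\beta}=\sum_qc_{q,\alpha,\beta}T_{|q|}$. The substitution $y=\cos\theta$ shows that
$$
\sum_{\alpha,\beta}\int P_{\alpha\beta}^2\,w\le1,\qquad \int(1-y^2)(P_{\alpha\beta}')^2\,w\le Q^2 .
$$
Since $v$ has compact support, $\|(vP_{\alpha\beta})'\|_2=O(Q)$.

Put $U=v(P_{00}+P_{11})$ and $V=v(P_{01}-P_{10})$, so that $\int(U^2+V^2)\le2$. We have
$$
\sum c_{q,\alpha,\beta}\,\zeta_{q,\alpha,\beta}=Ue_0+Ve_1-\lambda^{-1}\big((vP_{10})'e_0+(vP_{11})'e_1\big).
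$$
The last term has norm $O(Q/\lambda)$. For the main term,
$$
\int(Ue_0+Ve_1)^2=\frac12\int(U^2+V^2)+\frac12\int(U^2-V^2)\cos(2\lambda y+2\varphi)-\int UV\sin(2\lambda y+2\varphi).
$$
One integration by parts bounds the two oscillatory integrals by $O(Q/\lambda)$, with an absolute constant.

For large $C_0$, the map $c\mapsto\sum c_{q,\alpha,\beta}\zeta_{q,\alpha,\beta}$ thus has squared operator norm at most $1+\delta$. The adjoint of the tensor product of these $n$ maps has squared norm at most $(1+\delta)^n$. Each of its coordinates, evaluated at $N$, occurs at most $Q^n$ times as an entry of $M$. ∎

**B.2. Proof of Lemma 5.** Integrate by parts and substitute $y_i=\cos\theta_i$, with $\theta$ uniform on the torus. By evenness in each $\theta_i$,
$$
M_{(j,\alpha),(l,\beta)}=\mathbb E_\theta\Big[\lambda^{-|\alpha|}e^{\mathrm i\langle j,\theta\rangle}(\partial^\alpha N)(\cos\theta)\cdot e^{-\mathrm i\langle l,\theta\rangle}\prod_i\frac{e^i_{\beta_i}v}{w}(\cos\theta_i)\Big].
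$$
Hence the rank is at most the dimension of the span of the functions $e^{\mathrm i\langle j,\theta\rangle}(\partial^\alpha N)(\cos\theta)$.

By the chain rule, $\partial^\alpha N$ is a combination of the $m\binom{n+s}{s}$ functions $(\partial^\nu\sigma_i)(P_{i,1},\dots,P_{i,s})$ with $|\nu|\le n$. Its coefficients are polynomials of total degree at most $nk$. After the substitution and multiplication by $e^{\mathrm i\langle j,\theta\rangle}$, their frequencies lie in the set $Z$ of integer points within $\ell_1$-distance $nk$ of $\{0,\dots,Q-1\}^n$. So the rank is at most $m\binom{n+s}{s}|Z|$.

Weight each integer point at distance $\Delta$ by $b^{\Delta-nk}$, where $b=e^{-\delta/(3k)}$. Summing gives
$$
|Z|\le b^{-nk}\Big(Q+\frac{2b}{1-b}\Big)^n\le\big(e^{\delta/3}(Q+6k/\delta)\big)^n\le(1+\delta)^nQ^n.\qquad∎
$$

### C. Full Proofs of Lemmas 6–8

**C.1. Proof of Lemma 6.** Let $F$ be a vector-valued function, holomorphic near the complex ball $\|z\|\le R$. Suppose that $\|F\|\le B$ on this ball and $\|F\|\le A\le B$ at its real points. Then
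$$
\|F(z)\|\le A\,(B/A)^{3\|z\|/R}\qquad\text{for }\|z\|<R/2. \tag{3}
$$
To see this, write $z=x+\mathrm iy$ with $y\neq0$. The function $\zeta\mapsto\log\|F(x+\zeta y/\|y\|)\|$ is subharmonic on the upper half-disc of radius $R/2$. The harmonic measure of the arc at $\mathrm i\|y\|$ is $\frac4\pi\arctan(2\|y\|/R)\le3\|z\|/R$, and the maximum principle gives (3). In particular, if $A\ge1/n$, then $\|F\|\le2A$ on the ball of radius $R/n^2$, because $B=2^{O(n)}$.

We claim, for $i=0,\dots,\ell$, that on the ball of radius $n^{-2i}$ all pre-activations in layers $1,\dots,i$ are holomorphic in $z$ and within $2/n$ of their values at $X$. This is vacuous for $i=0$. If it holds for $i$, those pre-activations stay in the strip of $\psi$. For a pre-activation $g'$ in layer $i+1$, the function $g'(X_\ell[z])-g'(X)$ is then holomorphic and bounded by $B$ on that ball. If $i<\ell$, flatness bounds it by $1/n$ at real points, and (3) gives the claim for $i+1$.

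The case $i=\ell$ proves the first assertion. For real $\|z\|\le1$, the point $X_\ell[z]$ lies in the interior of $\Omega$, since no coordinate or signal value moves by more than 1. Thus $\|\nabla g\|\le K$ at these points, and (3) proves the second assertion. ∎

**C.2. Proof of Lemma 7.** Expand $G(z)=\sum_\nu G_\nu z^\nu$, with real vectors $G_\nu$. Cauchy's estimate on the polydisc of radius $\rho/r$ gives $\|G_\nu\|\le2K(r/\rho)^{|\nu|}$. On the cube we have $|z^\nu|\le(2\pi/\omega)^{|\nu|}$, and $\theta_0+\omega z$ is uniform modulo $2\pi$. By Minkowski's inequality and Lemma 1, the $L^{2p_\ell}$ norm of $\langle G(z),u_\ell(\theta_0+\omega z)\rangle$ is at most
$$
2K\sqrt{p_\ell/d}\,\sum_\nu\Big(\frac{2\pi r}{\rho\omega}\Big)^{|\nu|}\le2K\sqrt{p_\ell/d}\,\Big(1-\frac{2\pi r}{\rho\omega}\Big)^{-r}\le4K\sqrt{p_\ell/d}.
$$
The last step uses $\rho\omega\ge4\pi r^2$. Markov's inequality finishes the proof. ∎

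**C.3. Proof of Lemma 8.** Let $\epsilon_\ell$ be the probability that $X$ is not $\ell$-flat. Lemma 2 gives $\epsilon_0\le e^{-r}\le e^{-p_1}$. Since $p_\ell/3\ge p_{\ell+1}$, it suffices to show that $\epsilon_{\ell-1}\le e^{-p_\ell}$ implies $\epsilon_\ell\le e^{-p_\ell/3}$.

*Step 1: derivatives at a random point.* For a pre-activation $g$ in layers $1,\dots,\ell$ and $j\in[r_\ell]$, define
$$
\partial_jg(X)=\big\langle\nabla_{x_{\ell,j}}g(X),\,u_\ell(\omega t_{\ell-1}(X))\big\rangle .
$$
Let $E$ be the set on which $|\partial_jg|>8r^{-3/2}$ for some such $g$ and $j$. Note that $8r^{-3/2}=8K\sqrt{r/d}\ge8K\sqrt{p_\ell/d}$.

Condition on the $(\ell-1)$-fiber, and partition it into axis-parallel cubes of side $2\pi/\omega$ in the coordinate $t_{\ell-1}$. Consider a cube that contains an $(\ell-1)$-flat point $X^*$. Since $\ell\le H$, the pre-activation $g$ is $K$-Lipschitz on $\Omega$. By Lemma 6, the map
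$$
G(z)=(\nabla_{x_{\ell,j}}g)(X^*_{\ell-1}[z])
$$
satisfies the hypotheses of Lemma 7, which we apply with $\theta_0=\omega t_{\ell-1}(X^*)$.

On this cube $\|t_{\ell-1}\|_\infty\le r$, so the Gaussian density varies by a factor of at most $e^{2\pi r^2/\omega}\le2$. The remaining cubes contain no flat point and have total probability at most $\epsilon_{\ell-1}$. A union bound over $g$ and $j$, with $p_\ell\ge n^3$, gives
$$
\gamma(E)\le\epsilon_{\ell-1}+2H\,2^nr\,4^{-p_\ell}\le2e^{-p_\ell}.
$$

*Step 2: derivatives on a ball.* Fix a real $z$ with $\|z\|\le1$. Conditionally on the $\ell$-fiber, the map $X\mapsto X_\ell[z]$ shifts a standard Gaussian by $z$. The likelihood ratio has second moment $e^{\|z\|^2}$, so Cauchy–Schwarz gives
$$
\Pr[X_\ell[z]\in E]\le\sqrt{e\,\gamma(E)}\le3e^{-p_\ell/2}.
$$
Take a net of the unit ball of $\mathbb R^{r_\ell}$ with mesh $r^{-3/2}/B$ and $e^{O(nr_\ell)}$ points. Since $p_\ell=n^2r_\ell\le r$, except with probability
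$$
e^{-r}+e^{O(nr_\ell)-p_\ell/2}\le e^{-p_\ell/3},
$$
we have $X\in\frac12\Omega$ and $X_\ell[z]\notin E$ at every point $z$ of the net.

For such $X$, the Hessian bound gives $|\partial_jg(X_\ell[z])|\le9r^{-3/2}$ on the whole unit ball. Because $t_{\ell-1}$ is constant on the $\ell$-fiber, these are the partial derivatives of $z\mapsto g(X_\ell[z])$. Hence $|g(X_\ell[z])-g(X)|\le9/r\le1/n$, and $X$ is $\ell$-flat. ∎

### D. Full Proof of Proposition 1

Call a quantity *quasi-polynomial* if it is $2^{(\log D)^{O(1)}}$. On $[-r,r]^D$, the function $f$ is $\operatorname{poly}(D)$-Lipschitz. Its value is therefore determined within $D^{-2}$ by rounding each coordinate to $O(\log D)$ bits. The defining recursion computes an $O(\log D)$-bit approximation by constantly many rounds of iterated addition and of table look-ups on $O(\log D)$ bits. This computation lies in $\mathsf{TC}^0$, and hence in $\mathsf{ACC}^0$ by assumption.

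Beigel and Tarui [18] proved that every $\mathsf{ACC}^0$ function has the form $F(S)$, where $F$ is Boolean-valued and $S$ is a sum of quasi-polynomially many products of $(\log D)^{O(1)}$ input bits or their negations. Apply this to each output bit.

Each input bit is a step function of one coordinate, with polynomially many jumps. Extend it with period $4r$. Except with probability $D^{-3}$, all coordinates lie in $[-r,r]$ at inverse-polynomial distance from the jumps. On this event, Fejér means of quasi-polynomial order approximate the bits well enough to give every $S$ within $1/8$.

Expanding the products yields a trigonometric polynomial with quasi-polynomially many terms, coefficients, and frequencies. Each term is a multiple of $\sin(\langle w,X\rangle+b)$. One hidden layer of quasi-polynomial size approximates their sum within a further $1/8$ on the box, by Lemma 3 for $\psi$ and by linear interpolation for ReLU.

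A second ReLU layer computes a piecewise linear function with values in $[0,1]$ that equals $F(q)$ on $[q-\frac14,q+\frac14]$ for each possible value $q$ of $S$. The output layer assembles the bits. The resulting network is bounded by a constant everywhere and is within $O(D^{-2})$ of $f$ except with probability $D^{-3}$. Its $L^2(\gamma)$ error is therefore at most $1/D$. ∎
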